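\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cl}{{\rm cl\,}}
\newcommand{\co}{{\rm co\,}}
\newcommand{\vol}{{\rm vol\,}}
\newcommand{\pend}{\hfill $\square$ \medskip}

\title{Demyanov difference quotients of set-valued convex functions: two sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamel and Schrage obtained directional derivatives of set-valued convex functions from a difference of sets which uses one dual direction at a time. They suggested comparing it with the differences of Demyanov and Rubinov. We determine how far their construction extends to these differences for convex functions on open subsets of $\R^n$ with compact values in $\R^m$, $m \geq 2$. The Demyanov difference quotients converge at almost every point if the support functions of the values are locally bounded in $C^{m+1,\alpha}$ for some $\alpha > 0$. In contrast, we construct a function with support functions bounded in $C^{m+1}$ whose quotients expand to the whole space at every point. Without any smoothness assumption, the difference quotients of the support points converge, at almost every point, in mean square over the dual directions. A second example shows that all moments of order greater than $2$ can diverge at every point.
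\end{abstract}

\section{Introduction}

This note presents two examples which limit possible improvements of the directional derivative of Hamel and Schrage \cite{HS}, together with two convergence theorems which show that the examples are optimal.

In \cite{HS}, the increment of a set-valued convex function is measured by a half-space with a prescribed normal $w$. The resulting difference quotients are monotone, so they have a limit at every point, and one obtains one derivative for each $w$. The differences of Demyanov and Rubinov \cite{RA} merge all dual directions into a single set, and \cite[Section 2.1]{HS} proposes a study of the relationship between these operations. The obvious hope is to replace the family of half-spaces by one convex set, the limit of the Demyanov difference quotients. These quotients are generated by the solutions of the parametric convex program
\[
\mbox{maximize} \quad w \cdot z \quad \mbox{subject to} \quad z \in f(x).
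\]
So the question is in which sense these solutions can be differentiated with respect to $x$ for all objectives $w$ together.

We answer it for compact values in $\R^m$, $m \geq 2$, and an open domain in $\R^n$. For almost every $x$, the difference quotients of the solutions converge in mean square with respect to $w$ (theorem \ref{ThmL2}). They may diverge for every $x$ in every higher mean, even if the values are smooth and uniformly curved (theorem \ref{ThmExponent}). Uniform convergence in $w$, and with it convergence of the Demyanov quotients, holds for almost every $x$ if the support functions of the values are locally bounded in $C^{m+1,\alpha}$ with $\alpha>0$ (theorem \ref{ThmUniform}). Our main result, theorem \ref{ThmMain}, is that with $C^{m+1}$ in place of $C^{m+1,\alpha}$ the quotients may expand to all of $\R^m$ at every $x$. In both examples, the derivative of \cite{HS} is linear in the direction and continuous in $(x,w)$.

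Two lines of earlier work are closest to ours. The first compares the Demyanov metric with the Hausdorff metric \cite{DKRV}, \cite{BF}. It is known that a Lipschitz set-valued map need not be Lipschitz in the sense of Demyanov, but the standard example, a rotating segment, does not have a convex graph. For uniformly strongly convex values, the square root estimate between the two metrics (see \cite{BR}) bounds the quotients with step size $t$ by $O(t^{-1/2})$. A Rademacher theorem for graphical derivatives under a strengthened Lipschitz hypothesis is proven in \cite{DQ}.

The second line concerns averages. The mean size of the shadow boundaries of a convex body is studied in \cite{St}. The support function of a convex $f$ is a saddle function, so it generates a monotone operator \cite{Ro}. Such operators have locally bounded variation and locally integrable Jacobians \cite{AA}. For two real variables the Jacobian dominates the square of the mixed derivative, which already points to the exponent $2$. We know of no earlier version of the four theorems above.

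The tools for the convergence theorems are classical, namely the quadratic form of the second intrinsic volume \cite{Gr}, \cite{Sch} and an interpolation inequality. The main example accumulates small gains over many scales, as do Ornstein's non-inequality \cite{Or} and the laminate constructions of \cite{CFM}. At the critical smoothness one cannot afford to lose a fixed fraction of the available curvature at each scale, which rules out the usual cut-offs. We use the refinement equation of B-splines to pass from one scale to the next without loss.

Section \ref{SecPre} fixes the notation, and section \ref{SecConv} contains the convergence theorems. The two examples are constructed in sections \ref{SecExp} and \ref{SecCrit}.

\section{Preliminaries}
\label{SecPre}

\subsection{Differences of convex sets}

Let $Z = \R^m$ with $m \geq 2$, let $S$ be its unit sphere and $\omega$ the normalized surface measure on $S$. By $\G$ we denote the family of closed convex subsets of $Z$; this is the space $\G(Z,\{0\})$ of \cite{HS}. A function $g$ on $S$ is identified with its positively homogeneous extension, and $\nabla g$ is the Euclidean gradient of the extension. Thus $w \cdot \nabla g(w) = g(w)$ wherever the gradient exists.

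Let $A, B \in \G$ be non-empty and compact. The support function $h_A(w) = \max_{z \in A} w \cdot z$ is differentiable at $w$ precisely if the maximizer is unique, and then $\nabla h_A(w)$ is this maximizer. This happens for $\omega$-almost all $w$. With $H(w) = \{z \mid w \cdot z \leq 0\}$, the difference used in \cite{HS} is
\[
A -_w B = \{z \mid B + z \subseteq A + H(w)\} = \{z \mid w \cdot z \leq h_A(w) - h_B(w)\}.
\]
The Demyanov difference \cite{RA} is
\[
A \div B = \cl\co\{\nabla h_A(w) - \nabla h_B(w) \mid w \in S, \mbox{ both gradients exist}\}.
\]
For each such $w$ we have $A -_w B = \nabla h_A(w) - \nabla h_B(w) + H(w)$.

The Rubinov difference is the closed convex hull of all points $a - b$ where $a \in A$ and $b \in B$ are maximizers for the same $w \in S$. It equals $A \div B$ if both support functions are differentiable on $S$. This will be so whenever one of our theorems refers to the Demyanov difference. Therefore, those statements cover the Rubinov difference as well.

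\subsection{Convex functions and their difference quotients}

Throughout, $f \colon \R^n \to \G$ has a convex graph, compact values and an open domain $U = \{x \mid f(x) \neq \emptyset\}$. The function $h(x,w) = h_{f(x)}(w)$ is concave in $x \in U$ and sublinear in $w$. Conversely, each finite function with these two properties, defined for $x$ in an open convex set, arises in this way. The symbol $\nabla h$ always refers to the variable $w$.

The concave functions $h(\cdot,w)$, $w \in S$, are pointwise bounded. Hence they are Lipschitz with a common constant near each point of $U$. The directional derivative of \cite[Section 3]{HS} at $x \in U$ in direction $v \in \R^n$ is
\[
f'_w(x,v) = \cl\bigcup_{t>0} \frac{1}{t}\left[f(x+tv) -_w f(x)\right] = \{z \mid w \cdot z \leq h'(x,v,w)\},
\]
where $h'(x,v,w) = \lim_{t \downarrow 0} \frac1t [h(x+tv,w) - h(x,w)]$.

For fixed $x$, $v$ and small $t > 0$ we put
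\begin{equation}
\label{EqQuot}
q_t(w) = \frac{\nabla h(x+tv,w) - \nabla h(x,w)}{t}, \qquad
D_t(x,v) = \frac{1}{t}\left[f(x+tv) \div f(x)\right].
\end{equation}
The Demyanov difference quotient $D_t(x,v)$ is the closed convex hull of the range of $q_t$.

We shall use three standard theorems. A finite convex function on an open convex subset of $\R^n$ has a second order Taylor expansion at almost every point (Alexandrov, see \cite{EG}). A Lipschitz map from a subset of $\R^n$ into a separable Hilbert space has a Lipschitz extension to $\R^n$ (Kirszbraun). Such an extension is Fr\'echet differentiable almost everywhere (Rademacher). For the last two, see \cite{BL}.

\section{Convergence almost everywhere}
\label{SecConv}

For positively homogeneous Lipschitz functions $g, k$ on $Z$, consider the symmetric form
\[
\B(g,k) = \int_S \left(m\,gk - \nabla g \cdot \nabla k\right) d\omega.
\]
The following lemma is a form of the monotonicity of mixed volumes.

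\begin{lemma}
\label{LemForm}
If $g$ is sublinear and $k \geq 0$, then $\B(g,k) \geq 0$.
\end{lemma}

{\sc Proof.} First, let $g$ be smooth outside the origin. On $S$ we have $\Delta g = \Delta_S g + (m-1)g$ and $\nabla g \cdot \nabla k = \nabla_S g \cdot \nabla_S k + gk$, where the index marks the spherical operators. Green's formula gives $\B(g,k) = \int_S k\,\Delta g \,d\omega \geq 0$.

A general $g$ is a locally uniform limit of sublinear functions which are smooth outside the origin \cite[Section 3.4]{Sch}. Their gradients are uniformly bounded and converge to $\nabla g$ wherever it exists. Dominated convergence completes the proof. \pend

\begin{theorem}
\label{ThmL2}
The map $F \colon U \to L^2(S; Z)$, $F(x) = \nabla h(x,\cdot)$, is Fr\'echet differentiable at almost every $x \in U$. At such a point and for each $v$, the quotients $q_t$ have a limit $q$ in $L^2(S;Z)$ as $t \downarrow 0$, and
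\begin{equation}
\label{EqIdent}
f'_w(x,v) = q(w) + H(w)
\end{equation}
for almost all $w \in S$. Moreover, $h'(x,v,\cdot) \in W^{1,2}(S)$, and its gradient is $q$.
\end{theorem}

{\sc Proof.} We may assume that $U$ is a ball on which all $h(\cdot,w)$, $w \in S$, have Lipschitz constant $L$. Put $h_x = h(x,\cdot)$ and
\[
\Phi(x) = mL^2|x|^2 - \B(h_x,h_x).
\]
Let $x \pm v \in U$ and $d_\pm = h_{x \pm v} - h_x$. Bilinearity gives
\begin{multline*}
\Phi(x+v) + \Phi(x-v) - 2\Phi(x) \\
= 2mL^2|v|^2 - 2\B(h_x, d_+ + d_-) - \B(d_+,d_+) - \B(d_-,d_-).
\end{multline*}
By concavity $d_+ + d_- \leq 0$, and $|d_\pm| \leq L|v|$ on $S$. Lemma \ref{LemForm} therefore yields
\begin{equation}
\label{EqKey}
\sum_{\pm}\|F(x \pm v) - F(x)\|_2^2 \leq \Phi(x+v) + \Phi(x-v) - 2\Phi(x).
\end{equation}
So the locally bounded function $\Phi$ is midpoint convex, hence convex and continuous. By \eqref{EqKey}, $F$ is continuous. By \eqref{EqKey} and Alexandrov's theorem, almost every point of $U$ belongs to one of the relatively closed sets
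\[
E_j = \{x \in U \mid \|F(x') - F(x)\|_2 \leq j|x'-x| \mbox{ for all } x' \in U, \, |x'-x| < 1/j\}.
\]

We continue as in Stepanov's theorem. Let $E$ be a measurable subset of $E_j$ with diameter less than $1/j$. The restriction of $F$ to $E$ has a Lipschitz extension $\tilde F$. Almost every $x \in E$ is a density point of $E$ at which $\tilde F$ is differentiable. For $x' \to x$ we can then choose $x'' \in E$ with $|x'-x''| = o(|x'-x|)$. Comparing with $F(x'') = \tilde F(x'')$ we obtain $\|F(x') - \tilde F(x')\|_2 = o(|x'-x|)$. Thus $F$ is differentiable at $x$. Countably many such sets $E$ cover almost all of $U$.

Finally, the function $w \cdot q_t(w) = \frac1t[h(x+tv,w) - h(x,w)]$ has gradient $q_t$. It converges pointwise to $h'(x,v,w)$ and in $L^2$ to $w \cdot q(w)$. This proves the remaining claims. \pend

\begin{example}
Convexity cannot be replaced by Lipschitz continuity. Form $q_t$ with $v = 1$ for the rotating segment $x \mapsto \co\{\pm(\cos x, \sin x)\}$. Then $|q_t| = 2t^{-1}\cos(t/2)$ on a set of measure $t/\pi$, so $\|q_t\|_2 \to \infty$ at every $x$.
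\end{example}

The next theorem requires smoothness only with respect to $w$.

\begin{theorem}
\label{ThmUniform}
Let $0 < \alpha \leq 1$, and assume that $x \mapsto h(x,\cdot)$ is a locally bounded map from $U$ into $C^{m+1,\alpha}(S)$. Then, for almost every $x \in U$ and all $v$, there is a continuous $q \colon S \to Z$ such that
\[
\max_{w \in S}|q_t(w) - q(w)| = O\left(t^{\alpha/(2m+\alpha)}\right).
\]
In particular, $D_t(x,v) \to \co q(S)$ in the Hausdorff metric, and \eqref{EqIdent} holds for all $w \in S$.
\end{theorem}

{\sc Proof.} For $g \in C^{m+1,\alpha}(S)$ and all small $r > 0$,
\begin{equation}
\label{EqInterp}
\|g\|_{C^1} \leq C\left(r^{-m}\|g\|_{L^1} + r^{m+\alpha}\|g\|_{C^{m+1,\alpha}}\right).
\end{equation}
Indeed, in a chart centered at a given point, $g$ differs from its Taylor polynomial $T$ of degree $m+1$ by at most $Cr^{m+1+\alpha}\|g\|_{C^{m+1,\alpha}}$ on the ball $B_r \subseteq \R^{m-1}$. The equivalence of norms on the space of such polynomials, together with scaling, gives $|T(0)| + r|\nabla T(0)| \leq Cr^{1-m}\int_{B_r}|T|$. This implies \eqref{EqInterp}.

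Let $x$ be a point at which the concave function $\int_S h(\cdot,w)\,d\omega(w)$ has a second order expansion. Fix $v$ and put $g_t = 2h_{x+tv} - h_{x+2tv} - h_x$. Concavity gives $g_t \geq 0$, so $\|g_t\|_{L^1} = \int_S g_t \,d\omega = O(t^2)$. Apply \eqref{EqInterp} with $r = t^{2/(2m+\alpha)}$. With $\delta = \alpha/(2m+\alpha)$, the result is $\|g_t\|_{C^1} = O(t^{1+\delta})$.

The functions $k_t = (h_{x+tv} - h_x)/t$ satisfy $k_t - k_{2t} = g_t/(2t)$. Hence $(k_{2^{-j}t})_j$ is a Cauchy sequence in $C^1(S)$ whose limit has distance $O(t^\delta)$ from $k_t$. This limit is the pointwise limit $h'(x,v,\cdot)$. Since $\nabla k_t = q_t$, we may take $q = \nabla h'(x,v,\cdot)$. \pend

\section{Sharpness of the exponent}
\label{SecExp}

From now on, $n = 1$ and $U = (-1,1)$. Both examples will have the following regularity.

\begin{definition}
Let $s \geq 2$ be an integer. The convex function $f$ is called $s$-regular if

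(a) $\partial_x h$ and the derivatives of $h$ with respect to $w$ up to order $s$ exist and are continuous and bounded on $U \times S$;

(b) for $(x,w) \in U \times S$, the Hessian of $h(x,\cdot)$ at $w$ is at least the identity on $w^\perp$.
\end{definition}

The values of an $s$-regular function are smooth and strictly convex, and their radii of curvature are bounded away from $0$ and $\infty$. Furthermore, $f'_w(x,v) = \{z \mid w \cdot z \leq v\,\partial_x h(x,w)\}$. So all subdifferentials in the sense of \cite{HS} at points of $U$ are singletons.

We build such functions from scalar blocks. Put $p = m-1$, $d = m+3$ and $Q = [0,d]^p$. We write $\partial_1$ for the derivative with respect to the first coordinate of $y \in \R^p$.

\begin{definition}
A function $u \colon \R \times \R^p \to \R$ is called $s$-admissible if

(a) $u(x,y) = 0$ for $y \notin Q$, and $u(x,y) + x^2/2$ is convex in $x$;

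(b) $\partial_x u$ and the partial derivatives of $u$ with respect to $y$ of orders $0, \ldots, s$ are continuous and bounded by $1$ in absolute value;

(c) $\partial_x\partial_1 u$ exists and is continuous.
\end{definition}

\begin{lemma}
\label{LemGlue}
There are numbers $a_j, b_j > 0$, $j \geq 1$, depending only on $m$ and $s$, with the following property. For each sequence $(u_j)$ of $s$-admissible functions there is an $s$-regular convex $f$ such that, for all $x \in U$, $v = \pm 1$, $j \geq 1$ and $r > 0$,
\begin{equation}
\label{EqGlue}
\liminf_{t \downarrow 0}\, \omega\{|q_t| > r\} \geq b_j \vol\{y \mid a_j|\partial_x\partial_1 u_j(x,y)| > r+1\}.
\end{equation}
Moreover, $D_t(x,v)$ contains the ball with center $0$ and radius $\frac1m \max_S |q_t|$.
\end{lemma}

{\sc Proof.} Choose pairwise disjoint cubes $y^j + r_jQ$, $0 < r_j \leq 1$, which lie in the open simplex $\{0 < y_1 < \ldots < y_p < 1\}$ and converge to one of its points. Put
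\[
\bar u(x,y) = \sum_{j \geq 1} 2^{-j}r_j^s\, u_j\left(x, \frac{y - y^j}{r_j}\right), \qquad a_j = 2^{-j}r_j^{s-1}.
\]
The series converges uniformly, along with its first derivative in $x$ and its derivatives in $y$ up to order $s$. The function $\bar u + x^2/2$ is convex in $x$.

Let $\Sigma$ be the group of signed permutations of the coordinates of $Z$. The images of the cone $\Gamma = \{0 < w_1 < \ldots < w_m\}$ under $\Sigma$ are pairwise disjoint. Define
\[
k(x,w) = w_m\, \bar u\left(x, (w_1, \ldots, w_p)/w_m\right) \quad \mbox{for } w \in \Gamma,
\]
and extend $k$ so that it is $\Sigma$-invariant in $w$ and vanishes on the boundaries of these cones. On $S$, it vanishes in a neighborhood of the boundaries. Set
\[
h(x,w) = \left(R - x^2/2\right)|w| - k(x,w).
\]
This function is concave in $x$ because $0 < w_m \leq |w|$ on $\Gamma$. At $w \in S$, its Hessian with respect to $w$ annihilates $w$. If $R$ is large, the Hessian is at least the identity on $w^\perp$ for all $x \in U$. Then $h$ is sublinear in $w$ and defines an $s$-regular convex $f$.

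Let $y \in Q$, and let $w \in S$ be the normalization of $(y^j + r_jy, 1)$. The first coordinate of $\nabla h(x,w)$ is $(R - x^2/2)w_1 - a_j\partial_1u_j(x,y)$. Hence
\[
\liminf_{t \downarrow 0}|q_t(w)| \geq a_j|\partial_x\partial_1u_j(x,y)| - 1.
\]
The injective map $y \mapsto w$ multiplies measures by at least some $b_j > 0$. Now \eqref{EqGlue} follows from Fatou's lemma.

The convex set $D_t(x,v)$ is $\Sigma$-invariant. If it contains $z$, then averaging over sign changes shows that it contains all points $\pm\|z\|_\infty e_i$. Their convex hull contains the centered ball of radius $|z|/m$. \pend

\begin{theorem}
\label{ThmExponent}
Let $m \geq 2$, and let $\Theta \colon \R_+ \to \R_+$ be non-decreasing with $\limsup_{r \to \infty}\Theta(r)/r^2 = \infty$. There is a $2$-regular convex function $f$ such that, for every $x \in (-1,1)$ and $v = \pm 1$,
\[
\lim_{t \downarrow 0}\int_S \Theta(|q_t|)\,d\omega = \infty.
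\]
In particular, there is one such $f$ for which $\|q_t\|_{L^r} \to \infty$ for all $r > 2$ and all these $x$ and $v$.
\end{theorem}

{\sc Proof.} Let $\nu \geq 2$. Choose a continuous $1$-periodic function $\psi$ with mean zero such that $-\nu^{-2} \leq \psi \leq 1$, and $\psi = 1$ on an interval of length $\nu^{-2}/4$. Let $\phi$ be $1$-periodic with mean zero and $\phi'' = \psi$. Then $|\phi'| \leq \nu^{-2}$ and $|\phi| \leq \nu^{-2}$.

Fix a smooth $\chi \colon \R^p \to [0,1]$ which vanishes outside $Q$ and equals $1$ on $[1,2]^p$. For a constant $\gamma \in (0,1]$ independent of $\nu$, the function
\[
u(x,y) = \gamma\,\chi(y)\,\phi(y_1 + \nu x)
\]
is $2$-admissible; note that $\partial_x^2u = \gamma\chi\nu^2\psi \geq -1$. For every $x$, we have $\partial_x\partial_1u(x,\cdot) = \gamma\nu$ on a set of volume at least $\nu^{-2}/4$.

Let $u_j$ be this function with $\nu = \nu_j = (R_j+2)/(\gamma a_j)$. By the assumption on $\Theta$, we can choose $R_j > 0$ so that $\nu_j \geq 2$ and $\Theta(R_j)\,b_j\nu_j^{-2}/4 \geq j$. Inequality \eqref{EqGlue} with $r = R_j$ gives $\liminf_{t \downarrow 0}\int_S\Theta(|q_t|)\,d\omega \geq j$ for all $j$. For the last claim, take $\Theta(r) = r^2\log(2+r)$. \pend

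\section{The critical smoothness}
\label{SecCrit}

The main result shows that theorem \ref{ThmUniform} fails completely for $\alpha = 0$.

\begin{theorem}
\label{ThmMain}
For each $m \geq 2$ there is an $(m+1)$-regular convex function $f$ with the following property. For every $x \in (-1,1)$, $v = \pm 1$ and every bounded set $A \subseteq \R^m$,
\[
A \subseteq \frac1t\left[f(x+tv) \div f(x)\right] \quad \mbox{for all sufficiently small } t > 0.
\]
\end{theorem}

In view of lemma \ref{LemGlue}, we need $(m+1)$-admissible functions whose mixed derivative is large somewhere in $y$ for every $x$. We shall concentrate $\partial_x^2u(x,\cdot)$, step by step, in a small cube which moves with $x$. On average, each step adds a positive amount to the mixed derivative inside this cube. Below, $c$ and $C$ are positive constants which depend only on $m$, and $C$ may change from line to line.

\subsection{One step}

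Let $\beta$ be the density of the sum of $d$ independent vectors which are uniformly distributed in $[0,1]^p$. Then $\beta(y) = b(y_1)\cdots b(y_p)$, where the B-spline $b$ is of class $C^{d-2} = C^{m+1}$. It is positive on $(0,d)$, zero elsewhere, and equal to $y^{d-1}/(d-1)!$ on $[0,1]$. In particular, $\beta$ is supported in $Q$. Also, $0 \leq \beta \leq 1$.

Let $M \geq 3$ be an integer. Splitting off the first digit in base $M$ from each uniform variable, we obtain the classical refinement equation
\begin{equation}
\label{EqRefine}
\beta = \sum_{a \in \mathcal A}\pi_a\beta_a, \qquad \beta_a(y) = M^p\beta(My - a),
\end{equation}
where $\mathcal A = \{0, \ldots, d(M-1)\}^p$, $\pi_a > 0$ and $\sum_a\pi_a = 1$. Since $m = p+1$, we can fix $M$ so large that
\begin{equation}
\label{EqEntropy}
J := 2\,\#\mathcal A + 9 \leq M^m/2.
\end{equation}

\begin{lemma}
\label{LemStep}
There are a partition of $[0,1)$ into $J$ intervals, called pieces, and a function $\eta \colon [0,1) \to \mathcal A$, constant on each piece, such that
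\[
G(\tau,y) = \int_0^\tau(\tau - \sigma)\left[\beta_{\eta(\sigma)}(y) - \beta(y)\right]d\sigma
\]
satisfies $G = \partial_\tau G = 0$ for $\tau \in \{0,1\}$, and
\[
\kappa := \int_0^1\int_{\R^p}\partial_1\partial_\tau G \cdot \partial_\tau^2G \;dy\,d\tau > 0.
\]
\end{lemma}

{\sc Proof.} The form $\Omega(g,k) = \int(\partial_1g)\,k\,dy$ is antisymmetric on compactly supported $C^1$ functions. Consider the elements $a^1 = 2(d-1)e_1$, $a^2 = (d-1)e_1$ and $a^3 = 0$ of $\mathcal A$. The supports of $\beta_{a^1}$ and $\beta_{a^3}$ are disjoint. Those of $\beta_{a^1}$ and $\beta_{a^2}$ overlap in a box, in whose interior $\partial_1\beta_{a^1} > 0$ and $\beta_{a^2} > 0$. Together with translation invariance, this gives
\begin{equation}
\label{EqOmega}
\Omega(\beta_{a^1},\beta_{a^2}) = \Omega(\beta_{a^2},\beta_{a^3}) > 0, \qquad \Omega(\beta_{a^3},\beta_{a^1}) = 0.
\end{equation}

Fix $\varepsilon$ with $0 < 3\varepsilon < \min_a\pi_a$. In the middle of $[0,1)$, place nine consecutive pieces of length $\varepsilon$ on which $\eta$ takes the values
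\[
a^1,\ a^2,\ a^3,\ a^2,\ a^3,\ a^1,\ a^3,\ a^1,\ a^2.
\]
The three values occupy the positions $\{1,6,8\}$, $\{2,4,9\}$ and $\{3,5,7\}$. These are the familiar non-transitive dice from the magic square, and each triple has mean $5$.

To the left of the middle part, place one piece for each $a \in \mathcal A$. Its length is $(\pi_a - 3\varepsilon)/2$ for $a \in \{a^1,a^2,a^3\}$ and $\pi_a/2$ otherwise. To the right, place the mirror image of the left part. Each set $\{\eta = a\}$ now has measure $\pi_a$ and barycenter $1/2$. By \eqref{EqRefine}, both $\partial_\tau G$ and $G$ vanish at $\tau = 1$. They clearly vanish at $\tau = 0$.

With $g_a = \beta_a - \beta$ we have
\[
\kappa = \iint_{\sigma < \tau}\Omega\left(g_{\eta(\sigma)}, g_{\eta(\tau)}\right)d\sigma\,d\tau.
\]
The pairs with both points outside the middle part cancel under $(\sigma,\tau) \mapsto (1-\tau,1-\sigma)$. The pairs of type left--middle cancel those of type middle--right. Within the middle part, $a^1$ precedes $a^2$ in five of the nine pairs of positions and follows it in four. The same is true for $(a^2,a^3)$ and $(a^3,a^1)$. Therefore,
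\[
\kappa = \varepsilon^2\left[\Omega(g_{a^1},g_{a^2}) + \Omega(g_{a^2},g_{a^3}) + \Omega(g_{a^3},g_{a^1})\right].
\]
The terms involving $\beta$ cancel in this cyclic sum, so $\kappa > 0$ by \eqref{EqOmega}. \pend

\subsection{Iteration}

\begin{lemma}
\label{LemCascade}
For each integer $K \geq 1$ there is a function $u \colon \R \times \R^p \to \R$, $1$-periodic in $x$ and zero for $y \notin Q$, with the following properties.

(a) The functions $u$, $\partial_xu$ and their derivatives in $y$ up to order $m+1$ are continuous, and $u + x^2/2$ is convex in $x$.

(b) $|\partial_xu| \leq C$, and the partial derivatives of $u$ in $y$ of orders $0, \ldots, m+1$ are bounded by $CK$.

(c) The function $\mu(x) = \max_y\partial_x\partial_1u(x,y)$ has Lipschitz constant at most $CM^{Km}$.

(d) The set $\{x \in [0,1) \mid \mu(x) < cK\}$ has measure at most $C/K$.
\end{lemma}

{\sc Proof.} {\em Step 1: partitions.} We construct finite partitions $\I_k$ of $[0,1)$ into intervals $I = [x_I, x_I + |I|)$ with $|I| \leq M^{-km}$. Each interval carries a label $z_I \in \mathbb Z^p$. The partition $\I_0$ consists of $[0,1)$ with label $0$.

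Given $I \in \I_k$, map the $J$ pieces of lemma \ref{LemStep} into $I$ by $\tau \mapsto x_I + |I|\tau$. Cut each resulting piece into the least number of equal intervals of length at most $M^{-(k+1)m}$. If $\eta = a$ on the piece, give these intervals the label $Mz_I + a$. This defines $\I_{k+1}$. To $I \in \I_k$ we attach the cube $Q_I = M^{-k}(z_I + Q)$. Since $a + Q \subseteq MQ$ for $a \in \mathcal A$, the cube of an interval lies in the cube of its parent.

For $x \in I \in \I_k$ put $\lambda_k(x) = M^{km}|I| \in (0,1]$. Let $\theta_k(x)$ be the relative length of the piece of $I$ containing $x$, and let $N_k(x)$ be the number of intervals into which this piece is cut. Then $\lambda_{k+1} = \lambda_kM^m\theta_k/N_k$. Moreover, $N_k \leq M^m$, and $N_k \geq 2$ implies $\lambda_{k+1} \geq 1/2$ by minimality. Hence $\log N_k \leq (2m\log M)\lambda_{k+1}$ in all cases. Using $\lambda_K \leq 1 = \lambda_0$ twice, we obtain
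\begin{equation}
\label{EqLambda}
\sum_{k<K}\log(M^m\theta_k) \leq \sum_{k<K}\log N_k \leq 2m\log M\sum_{k<K}\lambda_k.
\end{equation}

{\em Step 2: the function.} For $x \in I \in \I_k$ define
\[
\rho_k(x,y) = M^{kp}\beta(M^ky - z_I), \qquad
u^k(x,y) = |I|^2M^{kp}\,G\left(\frac{x - x_I}{|I|}, M^ky - z_I\right).
\]
Both functions vanish for $y \notin Q_I$, and $\rho_k(x,\cdot)$ is a probability density. By lemma \ref{LemStep}, $u^k$ and $\partial_xu^k$ vanish at the endpoints of all $I \in \I_k$. Except for finitely many $x$,
\[
\partial_x^2u^k = \rho_{k+1} - \rho_k.
\]
Let $u$ be the periodic extension of $\sum_{k<K}u^k$. Then $\partial_x^2u = \rho_K - \beta \geq -1$, and (a) follows.

A derivative of $u^k$ in $y$ of order $i \leq m+1$ is bounded by $CM^{k(p+i-2m)} \leq C$. Furthermore, $|\partial_xu^k| \leq CM^{-k}$. This proves (b). Claim (c) follows from $|\partial_1(\rho_K - \beta)| \leq CM^{Km}$.

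{\em Step 3: the mean gain.} Equip $[0,1) \times \R^p$ with the probability measure $\mathbb P = \rho_K\,dx\,dy$. Its first marginal is Lebesgue measure. For $k < K$ and $x \in I \in \I_k$, let
\begin{equation}
\label{EqXk}
X_k(x,y) = \partial_x\partial_1u^k(x,y) = \lambda_k(x)\,(\partial_1\partial_\tau G)\left(\frac{x - x_I}{|I|}, M^ky - z_I\right).
\end{equation}
To integrate $X_k$ over $I \times \R^p$, write $\rho_K = \rho_k + \sum_{k \leq l < K}\partial_x^2u^l$.

The term $\rho_k$ contributes nothing, since it does not depend on $x \in I$ and $\partial_1u^k$ vanishes at the endpoints of $I$. For $l > k$, the function $X_k$ is affine in $x$ on each interval of $\I_l$, while $u^l$ and $\partial_xu^l$ vanish at the endpoints. So these terms contribute nothing either. Only $l = k$ remains, and a change of variables gives
\[
\int_{I \times \R^p}X_k\,d\mathbb P = \int_I\int_{\R^p}X_k\,\partial_x^2u^k\,dy\,dx = \kappa\,M^{km}|I|^2.
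\]
Thus $Y_k = X_k - \kappa\lambda_k$ has integral zero over $I \times \R^p$ for each $I \in \I_k$. Also, $|Y_k| \leq C$.

{\em Step 4: concentration.} Let $\vartheta < 1$ be the maximum of $1/M$ and the lengths of the $J$ pieces. Take $k < l < K$ and $I' \in \I_l$. The restriction of $\mathbb P$ to $I' \times \R^p$ is carried by $I' \times Q_{I'}$. On this set $\lambda_k$ is constant, and the arguments of the Lipschitz function $\partial_1\partial_\tau G$ in \eqref{EqXk} vary by at most $C\vartheta^{l-k}$. Hence $Y_k$ oscillates there by at most $C\vartheta^{l-k}$, while $Y_l$ is bounded and has integral zero. Summing over $I'$, we get $|\mathbb E\,Y_kY_l| \leq C\vartheta^{l-k}$. Consequently,
\begin{equation}
\label{EqVar}
\mathbb E\Big(\sum_{k<K}Y_k\Big)^2 \leq CK.
\end{equation}

The variables $\theta_0, \ldots, \theta_{k-1}$ are constant on each interval of $\I_k$, and $\theta_k$ has the same distribution within each of these intervals. So the $\theta_k$ are independent and identically distributed, with finitely many values. The entropy of a partition into $J$ pieces is at most $\log J$. By \eqref{EqEntropy},
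\[
\mathbb E\log(M^m\theta_k) \geq \log(M^m/J) \geq \log 2 > 1/2.
\]
By Chebyshev's inequality, the left hand side of \eqref{EqLambda} is at least $K/2$ outside a set of probability $C/K$. In that case, $\kappa\sum_{k<K}\lambda_k \geq 2cK$ with $c = \kappa/(8m\log M)$. By \eqref{EqVar}, $|\sum_{k<K}Y_k| \leq cK$ outside another set of probability $C/K$. Hence $\partial_x\partial_1u = \sum_{k<K}X_k \geq cK$ with probability at least $1 - C/K$. Passing to the first marginal proves (d). \pend

\subsection{Removing the exceptional points}

We now cover the line by random translates of the set $\{\mu \geq cK\}$, a device familiar from \cite{Rog}. What matters is that $o(K)$ translates are enough.

\begin{proposition}
\label{PropBlock}
For each $N > 0$ there is an $(m+1)$-admissible function $\tilde u$ such that $\max_y\partial_x\partial_1\tilde u(x,y) \geq N$ for every $x \in \R$.
\end{proposition}

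{\sc Proof.} Take $u$ from lemma \ref{LemCascade}, with $K$ so large that the set in (d) has measure at most $K^{-1/2}$. Let $\ell$ be the least positive integer with $M^{Km}K^{-\ell^p/2} < 1$. Then
\begin{equation}
\label{EqEll}
\ell^p \leq CK/\log K.
\end{equation}

Choose $\tau_i$, $i \in \{0, \ldots, \ell-1\}^p$, independently and uniformly in $[0,1)$. For a fixed $x$, the probability that $\mu(x + \tau_i) < cK$ for all $i$ is at most $K^{-\ell^p/2}$. The grid $M^{-Km}\mathbb Z$ has $M^{Km}$ points modulo $1$. So we can fix the $\tau_i$ in such a way that $\max_i\mu(x + \tau_i) \geq cK$ at all grid points. By lemma \ref{LemCascade} (c), for large $K$,
\[
\forall x \in \R \colon \max_i\mu(x + \tau_i) \geq cK - C \geq cK/2.
\]

With $C$ from lemma \ref{LemCascade} (b), put $\nu = (CK\ell^{m+1})^{1/2}$ and
\[
\tilde u(x,y) = \nu^{-2}\sum_i u\left(\nu x + \tau_i,\ \ell y - d\,i\right).
\]
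The summands are supported in the cubes $(d\,i + Q)/\ell$, which lie in $Q$ and have disjoint interiors. Therefore $\tilde u + x^2/2$ is convex in $x$. The derivatives of $\tilde u$ in $y$ up to order $m+1$ are bounded by $\nu^{-2}CK\ell^{m+1} = 1$, and $|\partial_x\tilde u| \leq C/\nu \leq 1$ for large $K$. So $\tilde u$ is $(m+1)$-admissible. Finally, for every $x$,
\[
\max_y\partial_x\partial_1\tilde u(x,y) \geq \frac{\ell}{\nu}\cdot\frac{cK}{2} = \frac{c}{2\sqrt C}\left(\frac{K}{\ell^p}\right)^{1/2}.
\]
By \eqref{EqEll}, the right hand side tends to infinity with $K$. \pend

{\sc Proof of theorem \ref{ThmMain}.} Let $a_j$ be the numbers of lemma \ref{LemGlue} for $s = m+1$. Proposition \ref{PropBlock} provides $(m+1)$-admissible functions $u_j$ with $a_j\max_y\partial_x\partial_1u_j(x,y) > j+1$ for all $x$. Let $f$ be the corresponding convex function, and fix $x \in (-1,1)$ and $v = \pm 1$.

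By continuity of $\partial_x\partial_1u_j$, the right hand side of \eqref{EqGlue} is positive for $r = j$. Thus $\max_S|q_t| > j$ for all small $t$. For these $t$, the set $D_t(x,v)$ contains the centered ball of radius $j/m$. Since $j$ is arbitrary, the theorem follows. \pend

\begin{remark}
An ordering cone does not remove the obstructions. Let $C \subseteq Z$ be a closed, pointed convex cone, and let $W$ be a non-empty, relatively open subset of $S$ inside the interior of its negative dual cone $C^-$. The directions used in lemma \ref{LemGlue} for the $j$-th block converge to a single direction. After a rotation, they lie in $W$ for all large $j$. The function $x \mapsto f(x) + C$ is convex and maps into the space $\G(Z,C)$ of \cite{HS}, and its values have the same support functions on $C^-$ as those of $f$. Hence the divergence of $\int_W\Theta(|q_t|)\,d\omega$ in the first example, and of $\sup_W|q_t|$ in the second, persists for this function.
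\end{remark}

\end{document}
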